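# The Worst-Case Capacity of Tensor Product Variable Binding

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*Smolensky showed that, with random role vectors of dimension $N$, about $N^{1/2}$ bindings can be superimposed before the summed magnitudes of the intrusions reach that of the filler being unbound. This paper determines how many bindings the best role and filler vectors support when every assignment of distinct fillers to roles must be unbound correctly. Suppose roles and fillers both have dimension $N$. If the correct filler need only be identified, the capacity has order $N^{3/2}$, and no linear unbinding scheme does better. If the vectors have unit length and self-addressed unbinding must land within a fixed distance $\varepsilon$ of the correct filler and of no other, the order is $N^{4/3}/(\log N)^{1/3}$ for $0<\varepsilon<1$ and $N^{3/2}$ for $\varepsilon\ge1$. The best previous upper bound was of order $N^2$ in each case; the first two new bounds match constructions of Guo et al. The upper bounds are proved for arbitrary role and filler dimensions, and are sharp when the two are polynomially related. For identification the analysis extends to repeated fillers: the capacity falls to order $N$ once a filler may occur $3N^{1/2}$ times.*

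## 1. Introduction

A connectionist network has a fixed number of units, while the symbolic structures it must represent have no fixed size. The tensor product representation of Smolensky [10] copes with this by superposition. Each filler is multiplied by its role, and all the products share one set of units. The same construction now serves as the state of linear attention [9]. Its cost is that a filler retrieved from one role is contaminated by the fillers of the others, so the basic quantitative question is how many bindings can be held at once.

Smolensky gave two answers. Linearly independent role vectors permit exact unbinding, which accommodates $N$ roles in dimension $N$ [10, Theorem 3.1]. His graceful saturation theorem [10, Theorem 3.5] drops independence and takes the role vectors at random. Each intrusion then has expected magnitude of order $N^{-1/2}$, and the magnitudes add up to that of the correct pattern after about $N^{1/2}$ bindings. He observed that this estimate gives away the cancellation among intrusions.

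The present paper replaces the estimate by the exact order of the capacity. It counts cancellation, allows the vectors to be chosen optimally, and demands success on the worst string of a given class.

### 1.1. Intrusion and capacity

Let fillers have dimension $d$, so that there are $Nd$ binding units. Guo, Hardikar, Dennis, Patil and Shabahang [5] recently found that well-chosen vectors support many more than $N$ bindings under every one-to-one assignment of fillers to roles. Their lower and upper bounds are a power of the dimension apart. For $d=N$, the orders of growth compare as follows.

| Requirement | Lower bound in [5] | Upper bound in [5] | Exact order (this paper) |
|---|---|---|---|
| Identification | $N^{3/2}$ | $N^2$ | $N^{3/2}$ |
| Fixed tolerance $0<\varepsilon<1$ | $N^{4/3}/(\log N)^{1/3}$ | $N^2$ | $N^{4/3}/(\log N)^{1/3}$ |
| Fixed tolerance $\varepsilon\ge1$ | $N^{4/3}/(\log N)^{1/3}$ | $N^2$ | $N^{3/2}$ |

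The results behind the table are these:

- If each filler may occur $t$ times, no choice of vectors and no linear unbinding scheme handles more than $O(N+N\sqrt d/t+d\sqrt N)$ bindings. For $t\ge3\sqrt N$ the limit is $8N$ (Section 3.1).
- For distinct fillers, unit vectors and self-addressed unbinding, a fixed tolerance $\varepsilon<1$ allows only $O(d+N(d/\log d)^{1/3})$ bindings (Section 3.2).
- When $N$ and $d$ are polynomially related, these bounds are attained, except possibly for $t$ within a constant factor of $\sqrt N$. A tolerance $\varepsilon\ge1$ then costs no more than identification (Section 3.3).

Both landmarks of Smolensky's theorem thus survive in a new form. The capacity changes order exactly where the permitted intrusion equals the magnitude of the correct pattern, and $N^{1/2}$ is the number of repetitions at which the advantage over independent roles disappears.

### 1.2. Outline of the paper

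Section 2 defines the capacities and places earlier results among them. Section 3 states the main theorem, proves the two upper bounds, and constructs representations attaining them. Section 4 discusses limitations and concludes.

## 2. Unbinding and Capacity: Definition and Examples

### 2.1. Capacity: Definition

**Definition 2.1.** For integers $n\ge2$ and $t\ge1$, let $S(n,t)$ be the set of strings $s=s_1\dots s_n$ over an alphabet of $A=\max(2,\lceil n/t\rceil)$ symbols in which no symbol occurs more than $t$ times. Given filler vectors $f_a\in\mathbb R^d$ and role vectors $r_j\in\mathbb R^N$, the *tensor product representation* of $s$ and the result of *self-addressed unbinding* of role $i$ are
$$\Psi(s)=\sum_j f_{s_j}\otimes r_j,\qquad y_i(s)=\sum_j (r_i\cdot r_j)\,f_{s_j}.$$

Thus $S(n,1)$ is the set of permutations of $n$ symbols. The upper bounds below also hold for larger alphabets, by restriction. For unit role vectors, $y_i(s)-f_{s_i}$ is the net intrusion into role $i$.

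**Definition 2.2.** Each condition below is required for every string $s$, every position $i$, and every symbol $b\ne s_i$.

The representation is *linearly unbindable* if there are affine functions $U_{i,a}:\mathbb R^d\otimes\mathbb R^N\to\mathbb R$, not depending on $s$, such that
$$U_{i,s_i}(\Psi(s))>U_{i,b}(\Psi(s)).$$

It *identifies its fillers* if all role and filler vectors have unit length and
$$f_{s_i}\cdot y_i(s)>f_b\cdot y_i(s).$$

It *has tolerance* $\varepsilon$ if all role and filler vectors have unit length and
$$\|y_i(s)-f_{s_i}\|\le\varepsilon<\|y_i(s)-f_b\|.$$

The *capacities* $n_{\rm lin}(N,d,t)$ and $n_{\rm id}(N,d,t)$ are the largest $n$ for which some representation of $S(n,t)$ has the first or the second property. The capacity $n_\varepsilon(N,d)$ is the largest $n$ for which some representation of $S(n,1)$ has tolerance $\varepsilon$.

For $t=1$, the last two criteria are the "identification" and "approximate reconstruction" of [5]. The second inequality in the tolerance condition prevents the trivial solution of making all fillers nearly equal. Linear unbindability is much more permissive. It covers arbitrary unbinding vectors followed by a choice of the nearest filler, and also arbitrary weights on the individual binding units. Clearly
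$$n_\varepsilon(N,d)\le n_{\rm id}(N,d,1),\qquad n_{\rm id}(N,d,t)\le n_{\rm lin}(N,d,t).\tag{1}$$

### 2.2. Previous results and special cases

- Orthonormal roles give $y_i(s)=f_{s_i}$ [10, Theorem 3.3]. Hence $n_{\rm id}(N,d,t)\ge N$ for all $t$ and all $N,d\ge2$.
- Garg, Kleinberg and Peng [4] treat what amounts to scalar fillers bound to an arbitrary small subset of many roles. In that setting the square-root law is optimal for linear unbinding, up to logarithms.
- For one fixed permutation and Gaussian vectors with $d=N$, self-addressed unbinding identifies all fillers with high probability up to order $N^2/\log N$ [2, Proposition 1]. Theorem 3.2 shows that no choice of vectors achieves this for all permutations at once.
- The closest work is [5], whose upper bound for $t=1$ is $\max(83,3Nd)$. Its constructions combine roles that have few nonzero overlaps with nearly orthogonal fillers. Section 3.3 follows that design.

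I will use the standard rank inequality (see [1, 12]): a symmetric matrix $G$ of rank at most $D$ satisfies
$$(\operatorname{tr}G)^2\le D\sum_{i,j}G_{ij}^2.\tag{2}$$
It is the Cauchy–Schwarz inequality applied to the nonzero eigenvalues.

## 3. Tensor Product Representation: Capacity

**Theorem 3.1.** *Fix $\nu\ge1$ and $\varepsilon>0$. There is $c=c(\nu)>0$ such that the following holds whenever $\max(N,d)\le\min(N,d)^\nu$ and $\min(N,d)$ is sufficiently large:*
$$n_{\rm id}(N,d,t)\asymp n_{\rm lin}(N,d,t)\asymp
\begin{cases}N+N\sqrt d/t+d\sqrt N,& t\le c\sqrt N,\\ N,& t\ge3\sqrt N,\end{cases}$$
$$n_\varepsilon(N,d)\asymp
\begin{cases}d+N(d/\ln d)^{1/3},&\varepsilon<1,\\ N\sqrt d+d\sqrt N,&\varepsilon\ge1.\end{cases}$$
*The implied constants and the required size of $\min(N,d)$ depend only on $\nu$ and $\varepsilon$.*

**Proof.** The upper bounds follow from (1) and Theorems 3.2 and 3.4 below. The lower bounds follow from $n_{\rm id}\ge N$ and Theorems 3.6, 3.8 and 3.9. □

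### 3.1. The limit of linear unbinding

Exchanging the fillers of two roles changes $\Psi$ by a single tensor product. In a long string, the effect of one particular exchange can be cancelled, on average, by exchanges made elsewhere. No affine function can then detect it.

**Theorem 3.2.** *For all positive integers $N,d,t$,*
$$n_{\rm lin}(N,d,t)<24N+96N\sqrt d/t+48d\sqrt N.$$
*If $t\ge3\sqrt N$, then $n_{\rm lin}(N,d,t)<8N$.*

The proof needs linear dependencies that are spread evenly over many vectors.

**Lemma 3.3.** *Let $v_1,\dots,v_m\in\mathbb R^D$ with $m\ge4D$. There are an index $i$ and a random vector $q\in\mathbb R^m$, taking finitely many values, that always satisfies*
$$q_i=0,\qquad v_i=\sum_jq_jv_j,\qquad\|q\|_2\le1,\qquad\|q\|_1\le2\sqrt D,$$
*and for which $\Pr(q_j\ne0)\le8D/m$ for every $j$.*

**Proof of Lemma 3.3.** For a set $T$ of $4D$ indices, let $P$ be the orthogonal projection of $\mathbb R^T$ onto the space of relations $\{x:\sum_{j\in T}x_jv_j=0\}$. This space has codimension at most $D$, so $\sum_{i\in T}(1-P_{ii})\le D$. Hence at least half the indices $i\in T$ have $P_{ii}\ge1/2$. Call these *good in $T$*.

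For a good $i$, the relation $x=Pe_i/P_{ii}$ has $x_i=1$ and $\|x\|_2^2=1/P_{ii}\le2$. The vector $q=e_i-x$, extended by zero, therefore has the four displayed properties.

Choose $i$ uniformly, and then $T$ uniformly among the sets containing $i$. With probability at least $1/2$, $i$ is good in $T$. Fix an $i$ for which this still has probability at least $1/2$, and condition on its being good. For $j\ne i$, the conditional probability that $j\in T$ is at most $2(4D-1)/(m-1)\le8D/m$. □

**Proof of Theorem 3.2.** Form $m=\lfloor n/2\rfloor\ge n/3$ disjoint pairs $(j^+,j^-)$ of positions and $A'=\lfloor A/2\rfloor\ge n/(3t)$ disjoint pairs $(b^+,b^-)$ of symbols. Put
$$h_j=r_{j^+}-r_{j^-},\qquad g_b=f_{b^+}-f_{b^-}.$$
Symbol pair $b$ can occupy position pair $j$ in two orientations. Call the one with $b^+$ at $j^+$ *positive*. The contribution to $\Psi$ of the positive orientation, minus that of the negative one, is $g_b\otimes h_j$.

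Suppose $n$ violates the asserted bound. I first find indices $a,i$ and a matrix $Z$ such that
$$g_a\otimes h_i=\sum_{b,j}Z_{bj}\,g_b\otimes h_j,\tag{3}$$
where column $i$ of $Z$ is zero and
$$\sum_b|Z_{bj}|\le1\ \text{ for all }j,\qquad\sum_j|Z_{aj}|\le t-1,\qquad\sum_j|Z_{bj}|\le t\ \text{ for }b\ne a.\tag{4}$$
Since $n\ge8N$, we have $m\ge4N$, and Lemma 3.3 applied to the $h_j$ supplies $i$ and $q$.

If $t\ge3\sqrt N$, take any $a$. Let row $a$ of $Z$ be any value of $q$, and let the other rows vanish. Then (3) holds, and so does (4), because $|q_j|\le1$ and $2\sqrt N\le t-1$.

If $t<3\sqrt N$, the assumption on $n$ gives
$$m\ge8N+32N\sqrt d/t,\qquad tA'\ge16d\sqrt N.$$
In particular $A'\ge4d$. Apply Lemma 3.3 to the $g_b$ and take expectations. This gives an index $a$ and a vector $u$ with
$$u_a=0,\qquad g_a=\sum_bu_bg_b,\qquad\|u\|_1\le2\sqrt d,\qquad|u_b|\le8d/A'.$$
Write $q=q'+q''$, where $q'$ retains the entries of magnitude greater than $2/t$. If $t=1$ then $q'=0$, and otherwise $\|q'\|_1\le(t/2)\|q\|_2^2\le t-1$. So $\alpha=\mathbb Eq'$ and $\beta=\mathbb Eq''$ satisfy
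$$\|\alpha\|_1\le t-1,\qquad|\alpha_j|\le\frac{8N}m,\qquad\|\beta\|_1\le2\sqrt N,\qquad|\beta_j|\le\frac{16N}{tm}.$$
Let $Z=e_a\alpha^{\mathsf T}+u\beta^{\mathsf T}$. Equation (3) holds because $h_i=\sum_j(\alpha_j+\beta_j)h_j$. Each absolute column sum is at most $(8N+32N\sqrt d/t)/m\le1$. Row $a$ is $\alpha$, and each other absolute row sum is at most $16d\sqrt N/A'\le t$. This proves (4).

The nonnegative matrices with given integer upper bounds on their row and column sums form a polytope with integer vertices [6]. Hence there is a random $0/1$ matrix $M$ that obeys the bounds (4), vanishes in column $i$, and has $\mathbb EM_{bj}=|Z_{bj}|$. From $M$ build strings $s^+$ and $s^-$ as follows.

1. Put symbol pair $a$ in position pair $i$, oriented positively in $s^+$ and negatively in $s^-$.
2. Whenever $M_{bj}=1$, put symbol pair $b$ in position pair $j$, with orientation $-\operatorname{sgn}Z_{bj}$ in $s^+$ and the opposite orientation in $s^-$.
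3. Fill the remaining positions identically in the two strings, using no symbol more than $t$ times in all.

The last step is possible because the two partial strings have the same symbol counts, each at most $t$, and $tA\ge n$. By (3),
$$\mathbb E\Psi(s^+)-\mathbb E\Psi(s^-)=g_a\otimes h_i-\sum_{b,j}Z_{bj}\,g_b\otimes h_j=0.$$
But $s^+$ always has $a^+$ at position $i^+$, and $s^-$ always has $a^-$ there. If the representation were linearly unbindable, the affine function $U_{i^+,a^+}-U_{i^+,a^-}$ would be both positive and negative at this common mean. □

### 3.2. Intrusions smaller than the filler

A tolerance constrains the length of the intrusion as well as its direction. I will show that it forces this length to be nearly constant as the fillers are rearranged. When $\varepsilon<1$ this lowers the capacity.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $N\ge1$, $d\ge2$ and $0<\varepsilon<1$,*
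$$n_\varepsilon(N,d)\le C\left[d+\frac N{(1-\varepsilon)^2}\Big(\frac d{\ln d}\Big)^{1/3}\right].$$

The proof rests on the following lemma, which holds for arbitrary unit vectors. Its parameter $p$ is the source of the logarithm.

**Lemma 3.5.** *Let $v_1,\dots,v_m$ be unit vectors in $\mathbb R^d$ with $m\ge8d$. Let $p\ge1$, and let $k$ be an integer with $210p\le k\le e^{-36p}m$. There are disjoint index sets $I,J$, each of size at most $k$, and signs $\sigma_b=\pm1$, such that*
$$\Big(\sum_{b\in I}\sigma_bv_b\Big)\cdot\Big(\sum_{b\in J}\sigma_bv_b\Big)\ge\frac14k^{3/2}\sqrt{p/d}.$$

**Proof of Lemma 3.5.** Put $\tau=\frac14\sqrt{pk/d}$, so that the target is $k\tau$.

Suppose first that there are $k$ disjoint pairs $(b,b')$ with $|v_b\cdot v_{b'}|>\tau$. Put their first members in $I$ and their second members in $J$. Choose the $\sigma_b$ independently and uniformly, and set $\sigma_{b'}=\sigma_b\operatorname{sgn}(v_b\cdot v_{b'})$. The expected inner product exceeds $k\tau$, which settles this case.

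Otherwise, delete a maximal disjoint family of such pairs. There remains a set $V$ of at least $m-2k\ge3m/4$ indices within which distinct indices have $|v_b\cdot v_{b'}|\le\tau$. Call $b\in V$ *rich* if
$$\sum_{b'\in V\setminus\{b\}}(v_b\cdot v_{b'})^2\ge\frac m{8d}.$$
If $w$ indices of $V$ are not rich, (2) applied to their Gram matrix gives $w^2\le dw(1+m/(8d))$. Thus $w\le m/4$, and at least $m/2$ indices are rich.

Let $\theta=k/(2m)$. For $b\in V$, let the $\xi_b$ be independent, equal to $1$ and to $-1$ with probability $\theta/2$ each, and otherwise zero. For rich $b$ put
$$X_b=\sum_{b'\in V\setminus\{b\}}\xi_{b'}\,v_b\cdot v_{b'}.$$
The summands are independent, symmetric and bounded by $\tau$. Each has variance at most $\theta\tau^2$, and their total variance is at least $k/(16d)=\tau^2/p$. I claim that
$$\Pr(|X_b|\ge\tau)\ge\tfrac14e^{-32p}.\tag{5}$$

Let $\lambda=16p/\tau$. Each summand $Y$ has $\lambda^2\mathbb EY^2/2\le128p^2\theta\le1$, so
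$$\mathbb Ee^{\lambda Y}\ge1+\lambda^2\mathbb EY^2/2\ge\exp(\lambda^2\mathbb EY^2/4).$$
Multiplying gives $\mathbb Ee^{\lambda X_b}\ge e^{64p}$.

For an opposing bound I use the stopping argument of Hoffmann-Jørgensen [7]. Put $\omega=2\Pr(|X_b|\ge\tau)$. Lévy's inequality for independent symmetric summands says that, in any fixed order of summation, some partial sum reaches magnitude $\tau$ with probability at most $\omega$. The same bound holds for the partial sums of any final segment, since that segment could have been summed first.

Now add the summands in order, resetting the running sum to zero whenever its magnitude reaches $\tau$. By independence, $j$ or more resets occur with probability at most $\omega^j$. Each completed run contributes less than $2\tau$ in magnitude, and the unfinished run less than $\tau$. Therefore $\Pr(|X_b|\ge2j\tau)\le\omega^j$. If (5) failed, we would have $\omega<\frac12e^{-32p}$ and
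$$\mathbb Ee^{\lambda|X_b|}\le\sum_{j\ge0}e^{32p(j+1)}\omega^j\le2e^{32p}<e^{64p}.$$
This contradiction proves (5).

Let $I=\{b:\xi_b\ne0\}$. Then
$$\Pr(|I|>k)\le2^{-k}\,\mathbb E2^{|I|}\le2^{-k}e^{k/2}\le e^{-k/6}\le\tfrac18e^{-32p}.$$
So for each rich $b$, the events $|X_b|\ge\tau$ and $|I|\le k$ occur together with probability at least $\frac18e^{-32p}$. Some outcome therefore has $|I|\le k$ and at least $me^{-32p}/16\ge2k$ rich indices with $|X_b|\ge\tau$. Let $J$ consist of $k$ such indices outside $I$. Take $\sigma_b=\xi_b$ on $I$ and $\sigma_b=\operatorname{sgn}X_b$ on $J$. The inner product is then $\sum_{b\in J}|X_b|\ge k\tau$. □

**Proof of Theorem 3.4.** Consider a representation of $S(n,1)$ with tolerance $\varepsilon$. By padding the fillers with zeros and adjusting $C$, we may assume that $d$ exceeds any given absolute constant. We may also assume that $m=\lfloor n/2\rfloor-1\ge8d$, since otherwise $n\le17d$.

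*Step 1: some role has widely varying overlaps.* Let $\bar f$ and $\bar r$ be the mean filler and role vectors, and put $\rho_i=\sum_{j\ne i}r_i\cdot r_j$. Averaging $y_i(s)-f_a$ over all strings with $s_i=a$ gives
$$\frac{|\rho_i|}{n-1}\,\|n\bar f-f_a\|\le\varepsilon.$$
The average over $a$ of $\|n\bar f-f_a\|^2$ is $1+n(n-2)\|\bar f\|^2\ge1$. Hence $\rho_i\le\varepsilon(n-1)$ for every $i$. Since $n^2\|\bar r\|^2=n+\sum_i\rho_i$, the covariance matrix $\Sigma=\frac1n\sum_j(r_j-\bar r)(r_j-\bar r)^{\mathsf T}$ satisfies
$$\operatorname{tr}\Sigma=1-\|\bar r\|^2\ge(1-\varepsilon)(1-1/n)\ge(1-\varepsilon)/2.$$
The average over $i$ of $r_i^{\mathsf T}\Sigma r_i$ is $\operatorname{tr}(\Sigma^2)+\bar r^{\mathsf T}\Sigma\bar r$, which by (2) is at least $(1-\varepsilon)^2/(4N)$. So we can fix $i$ such that the numbers $x_j=r_i\cdot r_j$, with mean $\bar x$, satisfy
$$\sum_j(x_j-\bar x)^2\ge\frac{(1-\varepsilon)^2n}{4N}.$$

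Set aside $i$, a second position $i'$, and a third if $n$ is odd. Let $\mu$ be a median of the $x_j$ over the other $2m$ positions. Arrange these positions in pairs with $x_{l^+}\ge\mu\ge x_{l^-}$. Put $z_l=(x_{l^+}-x_{l^-})/2$, numbered so that $1\ge z_1\ge\dots\ge z_m\ge0$.

We have $4z_l^2\ge(x_{l^+}-\mu)^2+(x_{l^-}-\mu)^2$. Each position set aside contributes at most $4$ to $\sum_j(x_j-\mu)^2$, and this sum is at least $\sum_j(x_j-\bar x)^2$. Thus
$$4\sum_lz_l^2\ge\frac{(1-\varepsilon)^2n}{4N}-12.\tag{6}$$

*Step 2: the intrusion has nearly constant length.* The tolerance condition forces the filler vectors to be distinct. Let $f_a,f_{a'}$ be a closest pair, at distance $\delta>0$. Take any string $s$ with $s_i=a$ and $s_{i'}=a'$, and let $s'$ result from exchanging these two symbols. Write $y=y_i(s)$ and $y'=y_i(s')$, so that $y-y'=(1-x_{i'})(f_a-f_{a'})$. Then
$$\big[\|y-f_{a'}\|^2-\|y-f_a\|^2\big]+\big[\|y'-f_a\|^2-\|y'-f_{a'}\|^2\big]=2(y-y')\cdot(f_a-f_{a'})\le4\delta^2.$$
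The second bracket is positive, and $\|y-f_{a'}\|>\varepsilon$. Every such string therefore satisfies
$$\varepsilon^2-4\delta^2\le\|y_i(s)-f_a\|^2\le\varepsilon^2.\tag{7}$$

*Step 3: the overlaps must decay.* Form $m$ disjoint pairs from the symbols other than $a$ and $a'$. Their difference vectors $g_b$ have length at least $\delta$. For any $k$ and $p$ allowed by Lemma 3.5, apply it to $v_b=g_b/\|g_b\|$ to obtain $I$, $J$ and signs $\sigma_b$. Renumber the symbol pairs so that $I\cup J\subseteq\{1,\dots,2k\}$.

Put $a$ at $i$, $a'$ at $i'$, and any leftover symbol at the leftover position. Put symbol pair $l$ in position pair $l$ with orientation $\chi_l=\pm1$. Then
$$y_i(s)-f_a=w+\sum_l\chi_lz_lg_l,$$
where the vector $w$ does not depend on $\chi$. On $\{-1,1\}^m$ the squared length of this vector equals
$$Q(\chi)=\|w\|^2+\sum_lz_l^2\|g_l\|^2+2\sum_l\chi_lz_l\,w\cdot g_l+\sum_{l\ne l'}\chi_l\chi_{l'}z_lz_{l'}\,g_l\cdot g_{l'}.$$
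The polynomial $Q$ is affine in each variable, so its values on the whole cube $[-1,1]^m$ lie in the interval (7). If $\alpha,\beta\in[-1,1]^m$ are supported on $I$ and $J$ respectively, it follows that
$$8\Big(\sum_{l\in I}\alpha_lz_lg_l\Big)\cdot\Big(\sum_{l\in J}\beta_lz_lg_l\Big)=Q(\alpha+\beta)-Q(\alpha-\beta)+Q(-\alpha-\beta)-Q(-\alpha+\beta)\le8\delta^2.$$
If $z_{2k}>0$, take the nonzero entries of $\alpha$ and $\beta$ to be $\sigma_lz_{2k}\delta/(z_l\|g_l\|)$, which lie in $[-1,1]$. The factors $\delta^2$ cancel, and Lemma 3.5 yields
$$z_{2k}^2\le4k^{-3/2}\sqrt{d/p}\qquad\text{whenever }p\ge1\text{ and }210p\le k\le e^{-36p}m.\tag{8}$$
This is trivially true if $z_{2k}=0$.

*Step 4: summation.* Let $k_0=(d/\ln d)^{1/3}$, and recall that $d$ is large and $m\ge8d$.

- For $l\le k_0$, use $z_l^2\le1$.
- For $k_0<l\le\sqrt d$, use (8) with $k=\lfloor l/2\rfloor$ and $p=(\ln d)/72$. This is allowed because $e^{-36p}m\ge\sqrt d$. It gives $z_l^2=O((k_0/l)^{3/2})$.
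- For $\sqrt d<l\le m$, use (8) with $k=\lfloor e^{-36}l\rfloor$ and $p=1$. It gives $z_l^2=O(\sqrt d\,l^{-3/2})$.

Hence $\sum_lz_l^2=O(k_0+d^{1/4})=O(k_0)$. Comparison with (6) completes the proof. □

### 3.3. Representations that attain the limits

Throughout this section $\max(N,d)\le\min(N,d)^\nu$ and $\min(N,d)$ is sufficiently large. The letter $c$ denotes a sufficiently small positive constant depending only on $\nu$.

#### 3.3.1. *Identification*

For $t=1$ and $N=d$ the next bound is due to Guo et al. [5], who also consider unequal dimensions. I use a different family of vectors in order to accommodate repetition and to prepare for Theorem 3.8.

**Theorem 3.6.** *Suppose $t\le c\sqrt N$ and $2\le n\le c\max(N\sqrt d/t,\,d\sqrt N)$. There are unit role vectors in $\mathbb R^{N-1}$ and unit filler vectors in $\mathbb R^{d-1}$ such that, for all $s\in S(n,t)$, all $i$ and all $b\ne s_i$,*
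$$f_{s_i}\cdot y_i(s)\ge\tfrac34,\qquad f_b\cdot y_i(s)\le\tfrac12.$$
*If $t=1$ and $n\ge\max(N,d)$ is a power of two, each of the two families can be taken to sum to zero.*

The vectors are a centered form of the polynomial codes of Kautz and Singleton [8] and DeVore [3]. For a family of unit vectors write
$$\mu=\max_{i\ne j}|v_i\cdot v_j|,\qquad\Lambda=\max_i\sum_{j\ne i}|v_i\cdot v_j|.$$

**Lemma 3.7.** *Let $\kappa,L,m$ be positive integers with $L\le\sqrt{D/2}$ and $m\le(D/2)^{\kappa/2}$. There are $m$ unit vectors in $\mathbb R^D$ with $\mu\le\kappa/L$ and $\Lambda\le6mL/D$. They sum to zero if $m\ge D$ is a power of two.*

**Proof of Lemma 3.7.** Choose a power of two $q$ with $D/(2L)<q\le D/L$. Then $q>\sqrt{D/2}\ge L$ and $q^\kappa\ge m$. Index by the field $\mathbb F_q$ the unit vertices $w_x\in\mathbb R^q$ of a regular simplex centered at zero. Distinct vertices have inner product $-1/(q-1)$. Fix distinct $x_1,\dots,x_L\in\mathbb F_q$, and to each polynomial $P$ of degree less than $\kappa$ assign
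$$v_P=L^{-1/2}\big(w_{P(x_1)},\dots,w_{P(x_L)}\big)\in\mathbb R^{Lq}\subseteq\mathbb R^D.$$
Distinct polynomials agree at fewer than $\kappa$ points, so $\mu\le\kappa/L$.

List the polynomials in classes of $q$ that differ by constants, and take the first $m$. At any point, each class takes each value once. So at each $x_l$, at most $m/q$ other chosen polynomials agree with a given one, and
$$\Lambda\le\frac mq+\frac m{q-1}\le\frac{6mL}D.$$
The vectors of a complete class sum to zero, which gives the last assertion. □

**Proof of Theorem 3.6.** Take $\kappa=\lceil8\nu\rceil$. The size condition of Lemma 3.7 then holds for $m\le Nd$ and $D=N-1$ or $d-1$. For any symbol $b$,
$$f_b\cdot y_i(s)=f_b\cdot f_{s_i}+E,\qquad E=\sum_{j\ne i}(r_i\cdot r_j)(f_b\cdot f_{s_j}).$$
It suffices to arrange $\mu_F\le1/4$ and $|E|\le1/4$, where the subscripts $F$ and $R$ refer to fillers and roles. Since no symbol occurs more than $t$ times,
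$$|E|\le t\mu_R(1+\Lambda_F)\qquad\text{and}\qquad|E|\le t\mu_R+\mu_F\Lambda_R.$$

If $n\le cd\sqrt N$, use $L=\lfloor\sqrt{(N-1)/2}\rfloor$ for the roles and $L=4\kappa$ for the fillers. Then $\mu_F\le1/4$. As $tA\le n+2t$, the first bound gives
$$|E|\le\frac{2\kappa}{\sqrt N}\Big(t+\frac{48\kappa(n+2t)}d\Big)\le\frac14.$$

If $n\le cN\sqrt d/t$, use $L=8\kappa t$ for the roles, which is allowed since $t\le c\sqrt N$, and $L=\lfloor\sqrt{(d-1)/2}\rfloor$ for the fillers. Then $\mu_F\le2\kappa/\sqrt d\le1/4$, and the second bound gives
$$|E|\le\frac18+\frac{192\kappa^2tn}{N\sqrt d}\le\frac14.$$
In either case the assertion about sums comes from Lemma 3.7. □

#### 3.3.2. *Tolerance at least one*

Step 1 of the proof of Theorem 3.4 used $\varepsilon<1$ to keep the role vectors from clustering. For $\varepsilon\ge1$ they may cluster, and this suppresses the quadratic term on which that proof depends.

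**Theorem 3.8.** *For fixed $\varepsilon\ge1$, $n_\varepsilon(N,d)\ge c\,(N\sqrt d+d\sqrt N)$.*

**Proof.** Let $n$ be the largest power of two allowed in Theorem 3.6 with $t=1$. For large dimensions, $n\ge\max(N,d)$ and $n>\varepsilon+2$. Denote the resulting vectors by $r'_j$ and $f'_a$, each family summing to zero, and the unbound patterns by $y'_i(s)$. With $\eta=1/(8n^2)$ and $0\le\gamma<1$, define the unit vectors
$$r_j=\big(\sqrt{1-\eta},\ \sqrt\eta\,r'_j\big),\qquad f_a=\big(\sqrt\gamma,\ \sqrt{1-\gamma}\,f'_a\big).$$
Every symbol occurs exactly once in $s$, so the zero sums give
$$y_i(s)=\big(\sqrt\gamma\,n(1-\eta),\ \sqrt{1-\gamma}\,\eta\,y'_i(s)\big).$$
Therefore
$$\|y_i(s)-f_b\|^2=\gamma\big(n(1-\eta)-1\big)^2+(1-\gamma)\Big[1-2\eta\,f'_b\cdot y'_i(s)+\eta^2\|y'_i(s)\|^2\Big].$$
Since $\|y'_i(s)\|\le n$, the bracket is at most $1-11\eta/8$ when $b=s_i$. It is at least $1-\eta$ otherwise. It remains to choose $\gamma$ with
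$$\gamma\big(n(1-\eta)-1\big)^2+(1-\gamma)(1-5\eta/4)=\varepsilon^2.$$
The left side is less than $1\le\varepsilon^2$ at $\gamma=0$, and at least $(n-2)^2>\varepsilon^2$ at $\gamma=1$. So a suitable $\gamma\in(0,1)$ exists. □

#### 3.3.3. *Tolerance less than one*

For $N=d$ the following bound is due to Guo et al. [5]. Its ingredients also appear there: an extra coordinate, polygonal and root-block roles, and a concentration argument. I include a proof so that Theorem 3.1 is self-contained.

**Theorem 3.9.** *For $0<\varepsilon<1$, $n_\varepsilon(N,d)\ge c\,\big(d+N(d/\ln d)^{1/3}\big)$.*

**Proof.** Given unit vectors $r'_j\in\mathbb R^{N-1}$ with sum zero and unit vectors $v_a\in\mathbb R^{d-1}$, put
$$r_j=\big(n^{-1/2},\ \sqrt{1-1/n}\,r'_j\big),\qquad f_a=\big(\sqrt{1-\eta^2},\ \eta v_a\big).$$
The Gram matrix $G$ of the $r_j$ has row sums $1$. So if $w^{il}$ is row $i$ of $G$ minus $e_l$, then
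$$\|y_i(s)-f_{s_l}\|=\eta\,\Big\|\sum_jw^{il}_jv_{s_j}\Big\|.$$
Suppose that $H=\sum_{j\ne i}G_{ij}^2$ is independent of $i$ and at least $1$. Suppose also that, for some $\beta>0$, we have $G_{il}\le1-\beta$ for $l\ne i$ and
$$\Big|\,\Big\|\sum_jw^{il}_jv_{s_j}\Big\|^2-\|w^{il}\|^2\Big|<\beta\qquad\text{for all }i,l,s.\tag{9}$$
Since $\|w^{il}\|^2=H+2(1-G_{il})$, the choice $\eta=\varepsilon/\sqrt{H+\beta}$ then gives tolerance $\varepsilon$. In both constructions below, $H$ is independent of $i$ by symmetry, and $H\ge n/\operatorname{rank}G-1\ge1$ by (2).

First take $n=d-1$. Let the $r'_j$ be the vertices of a regular $n$-gon and the $v_a$ be orthonormal. The left side of (9) vanishes, so $n_\varepsilon\ge d-1$.

Next let $K=\lfloor c(d/\ln d)^{1/3}\rfloor$. If $K\ge N$, the first construction already proves the theorem. Otherwise form $\lfloor(N-1)/K\rfloor$ disjoint blocks of $K$ coordinates. Let the $r'_j$ be all vectors $(e_x-e_{x'})/\sqrt2$ with $x\ne x'$ in one block. Then $(N-1)(K-1)/2\le n\le N^2$. Distinct $r'_j$ have inner product at most $1/2$, so we may take $\beta=1/3$.

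Write $w^{il}=w'+\frac1n(1,\dots,1)$. The vector $w'$ has at most $4K$ nonzero entries, each of magnitude at most $2$. Choose all coordinates of the $v_a$ independently and uniformly from $\pm(d-1)^{-1/2}$. For fixed $i,l,s$, the quantity $\|\sum_jw'_jv_{s_j}\|^2$ is an average of $d-1$ independent variables with mean $\|w'\|^2\le16K$ and subexponential norm $O(K)$. By Bernstein's inequality [11, Section 2.8], it differs from its mean by $1/6$ or more with probability at most $2\exp(-c_1d/K^2)$, where $c_1>0$ is absolute.

Only $i$, $l$ and the symbols on the support of $w'$ matter, so there are at most $n^{4K+2}$ such events. Since $\ln n\le2\nu\ln d$, their union has probability less than $1/2$ when $c$ is small. The mean $\bar v$ of the $v_a$ has $\mathbb E\|\bar v\|^2=1/n$, so $\|\bar v\|^2\le4/n$ with probability at least $3/4$.

Fix an outcome that avoids all the bad events and has $\|\bar v\|^2\le4/n$. Passing from $w'$ to $w^{il}$ adds $\bar v$ to the sum, which changes its squared length by at most
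$$4\sqrt{17K/n}+4/n=O(N^{-1/2})<1/6.$$
Thus (9) holds, and $n_\varepsilon\ge(N-1)(K-1)/2$. □

## 4. Conclusion

Several questions remain. The constants have not been optimized, and those in Theorem 3.4 are large. The matching constructions need $N$ and $d$ to be polynomially related. The fall in capacity caused by repetition is located only within a constant factor of $\sqrt N$, and tolerance has been analyzed only without repetition. The criteria require no fixed margin; in particular, the construction for $\varepsilon\ge1$ guarantees a gap in squared distance of only order $n^{-2}$, so capacity under noise needs separate study. Finally, the upper bounds concern linear unbinding and say nothing about iterative procedures.

Within these limits, the capacity question raised by the graceful saturation theorem has an answer that is exact up to constant factors. With roles and fillers of dimension $N$, the $N^2$ binding units can hold every arrangement of order $N^{3/2}$ distinct fillers in linearly recoverable form, and no more. If self-addressed unbinding must single out each filler within a fixed tolerance smaller than the filler's own magnitude, the order is $N^{4/3}/(\log N)^{1/3}$.

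## REFERENCES

1. N. Alon, Perturbed identity matrices have high rank: Proof and applications, *Combin. Probab. Comput.* **18** (2009) 3–15.
2. N. Barnfield, J. Kim, E. Nichani, J.D. Lee and Y.M. Lu, Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning, arXiv:2605.05189 (2026).
3. R.A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* **23** (2007) 918–925.
4. N. Garg, J. Kleinberg and K. Peng, How many features can a language model store under the linear representation hypothesis?, arXiv:2602.11246 (2026).
5. H. Guo, S. Hardikar, S. Dennis, R. Patil and K. Shabahang, Linear attention has superlinear capacity, arXiv:2612.03155 (2026).
6. A.J. Hoffman and J.B. Kruskal, Integral boundary points of convex polyhedra, in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) 223–246.
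7. J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, *Studia Math.* **52** (1974) 159–186.
8. W.H. Kautz and R.C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. Inf. Theory* **10** (1964) 363–377.
9. I. Schlag, K. Irie and J. Schmidhuber, Linear transformers are secretly fast weight programmers, in: *Proceedings 38th International Conference on Machine Learning* (2021).
10. P. Smolensky, Tensor product variable binding and the representation of symbolic structures in connectionist systems, *Artif. Intell.* **46** (1990) 159–216.
11. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).
12. L.R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inf. Theory* **20** (1974) 397–399.
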